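\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\toP}{\overset{\mathbb{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{Estimating the proportional hazard premium at all retention levels under random censoring}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\smallskip

\noindent Soltane, Meraghni and Necir studied the excess-of-loss premium of a censored heavy-tailed risk when the retention is asymptotically equal to the estimation threshold and the censoring is heavy-tailed too. We prove a studentized central limit theorem that is uniform over all retentions in $[0,\infty)$ and over a sharp range of risk aversion indices. For losses with a regular hazard rate, the censoring may follow any law with unbounded support. With a suitable threshold, the estimator attains the minimax rate at every retention, and it attains the exact minimax constant whenever the fitted tail contributes negligibly to its variance. We also correct the mean and the variance in the original theorem.

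\section{\textbf{Introduction}}

\noindent Consider independent losses $X_1,\dots,X_n$ with a continuous distribution function (cdf) $F$ on $(0,\infty)$. They are censored by independent variables $Y_1,\dots,Y_n$ with cdf $G$, which are independent of the losses. The data are $Z_i:=X_i\wedge Y_i$ and $\delta_i:=\mathbf 1\{X_i\le Y_i\}$. We denote by $H$ the cdf of $Z$, write $\ov F:=1-F$ and so on, and put
\[
\Lambda:=-\log\ov F,\qquad Q(t):=\PP(Z>t,\ \delta=1)=\int_t^\infty\ov H\,d\Lambda .
\]
Throughout, $\ov F$ is regularly varying with index $-\alpha=-1/\gamma_1$, where $0<\gamma_1<1$. We assume that $\ov G(x)>0$ for all $x$, since otherwise the tail of $F$ is not identified. When $\ov G$ is regularly varying with index $-1/\gamma_2$, $0<\gamma_2\le\infty$, we put $p:=\gamma_2/(\gamma_1+\gamma_2)$, with $p=1$ if $\gamma_2=\infty$.\smallskip

\noindent A reinsurer who covers the part of a loss above a retention $R$, and who prices it by the proportional hazard principle (Wang, 1996) with risk aversion index $\rho\ge1$, charges
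\[
\Pi_\rho(R):=\int_R^\infty\ov F(x)^{1/\rho}dx .
\]
This premium is finite when $\rho\gamma_1<1$. For complete data, its estimation was studied by Vandewalle and Beirlant (2006) and by Necir, Meraghni and Meddi (2007). For censored data, Soltane, Meraghni and Necir (2016) combined the Kaplan--Meier estimator at the order statistic $Z_{n-k:n}$, the adapted Hill estimator (Beirlant et al., 2007; Einmahl et al., 2008) and the extrapolation of Weissman (1978). Their Theorem 2.1 asserts asymptotic normality for a fixed $\rho$, under second-order conditions on both $F$ and $G$, provided that $R/H^{\leftarrow}(1-k/n)\to1$. This proviso ties the retention, which is set by the contract, to the tuning parameter $k$.\smallskip

\noindent Some other ranges of $R$ have been treated separately. The case $R=0$, $\rho=1$ is that of the mean. It is covered by Gill (1983) and Stute (1995) under integrability conditions. For $\gamma_2/(1+2\gamma_2)<\gamma_1<1$ it was studied by Soltane, Meraghni and Necir (2015), who extended the method of Peng (2001) but gave no closed form for the variance. For large retentions, Goegebeur, Guillou and Qin (2024) estimate conditional tail moments, and premiums built from them, under Pareto-type censoring. In the same setting there are now functional limit theorems for the tail product-limit process (Bladt and {\O}hlenschl{\ae}ger, 2024), bias-corrected tail index estimators (Bladt, Goegebeur and Guillou, 2026), and extreme quantile estimators for every $0<p<1$ (Necir, Guesmia and Meraghni, 2026). To our knowledge, neither a limit theorem uniform over all retentions nor a lower bound for estimating the premium is available. We provide both.\smallskip

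\noindent To define the estimator, let
\[
N(x):=\sum_{i=1}^n\delta_i\mathbf 1\{Z_i\le x\},\quad \ov N(x):=N(\infty)-N(x),\quad S(x):=\sum_{i=1}^n\mathbf 1\{Z_i\ge x\}.
\]
The Kaplan--Meier estimator of $\ov F$ is $e^{-\Lambda_n}$, where $\Lambda_n(x):=-\int_0^x\log(1-1/S)\,dN$. Given a threshold $T>0$, which may depend on the data, put
\[
\wh\alpha:=\frac{\ov N(T)}{\sum_{i=1}^n\log_+(Z_i/T)},\qquad \wh\Lambda(x):=\Lambda_n(x\wedge T)+\wh\alpha\log_+(x/T),
\]
and
\[
\wh\Pi_\rho(R):=\int_R^\infty e^{-\wh\Lambda(x)/\rho}dx,\qquad R\ge0 .
\]
For $T=Z_{n-k:n}$, $R\ge T$ and $\wh\alpha>\rho$, this equals the estimator of Soltane et al. (2016),
\[
\wh\Pi^{\circ}_\rho(R):=\frac{\rho R}{\wh\alpha-\rho}\,(R/T)^{-\wh\alpha/\rho}e^{-\Lambda_n(T)/\rho}.
\]
For $R=0$ and $\rho=1$ it is the mean estimator of Soltane et al. (2015). Attaching a parametric tail to the Kaplan--Meier curve is thus a known device; see also Grama, Tricot and Petiot (2014). Our contribution is its uniform limit theory and its optimality.\smallskip

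\noindent The proofs use the martingale method of Gill (1980). Related expansions on growing intervals appear in Cs\"org\H{o} (1996) and, with dyadic blocks, in Necir et al. (2026). The lower bounds follow the approach of Hall and Welsh (1984) and Drees (2001) to the uncensored tail index. Uniformity in $R$, without conditions on the tail of $G$, comes from Lemma \ref{Lw}, which bounds the weight of each loss level by the standard error itself.\smallskip

\noindent Section \ref{sec2} contains the three theorems, and Section \ref{sec3} evaluates them in a Burr model. They are proved in Section \ref{sec4}, with the help of auxiliary results established in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $h=h_n\to\infty$ be deterministic, with $m:=nQ(h)\to\infty$. We call $T$ \emph{admissible} if
\[
Q(T)/Q(h)\toP1 .
\]
By Chebyshev's inequality, the $\lceil m\rceil$th largest uncensored observation is always admissible. If $G$ is continuous and $\ov H(h)=k/n$, then $n|Q(Z_{n-k:n})-Q(h)|\le|n\ov H(Z_{n-k:n})-k|=\Op(\sqrt k)$. Hence $Z_{n-k:n}$ is admissible as soon as $m/\sqrt k\to\infty$. We work under either of two conditions.\smallskip

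\noindent\textbf{(C1)} $\Lambda$ is locally absolutely continuous on some $[x_0,\infty)$, and
\begin{equation}\label{vm}
|\gamma_1x\Lambda'(x)-1|\le a(x)\quad\text{for almost all }x\ge x_0,
\end{equation}
where $a$ is nonincreasing and $\sqrt m\,a(h/2)=O(1)$. Nothing more is assumed about $G$. We set $b_n:=\sqrt m\,a(h)$.\smallskip

\noindent\textbf{(C2)} $\ov G$ is regularly varying. For some $\tau_1\le0$ and some function $A_1\to0$ of ultimately constant sign,
\begin{equation}\label{so}
\lim_{t\to\infty}\frac{x^{1/\gamma_1}\ov F(tx)/\ov F(t)-1}{A_1(t)}=\Psi(x):=\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1},\qquad x>0,
\end{equation}
with $\Psi(x)=\gamma_1^{-2}\log x$ if $\tau_1=0$. Moreover $\sqrt mA_1(h)=O(1)$. We set $b_n:=\sqrt m\sup_{t\ge h}|A_1(t)|$.\smallskip

\noindent The population versions of $\wh\alpha$, $\wh\Lambda$ and $\wh\Pi_\rho$ are
\[
\alpha_h:=\frac{Q(h)}{\EE\log_+(Z/h)},\qquad \Lambda^*(x):=\Lambda(x\wedge h)+\alpha_h\log_+(x/h),
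\]
and $\Pi^*_\rho(R):=\int_R^\infty e^{-\Lambda^*(x)/\rho}dx$. Put $v(x):=n\PP(Z\ge x)$, $s:=\alpha_h/\rho-1$,
\[
w(x):=\frac{\Pi^*_\rho(x\vee R)}{\Pi^*_\rho(R)},\qquad W:=\alpha_h\Big(\log_+\frac Rh+\frac{w(h)}s\Big),
\]
and
\begin{equation}\label{sig}
\sigma_n^2:=\frac1{\rho^2}\Big(\int_0^h\frac{w^2}{v}\,d\Lambda+\frac{W^2}m\Big),\qquad q_n:=\frac{W^2}{m\rho^2\sigma_n^2}\in(0,1].
\end{equation}
Thus $q_n$ is the share of the variance that is due to the fitted tail. Define $\wh w$ and $\wh W$ by substituting $(\wh\Pi_\rho,\wh\alpha,T)$ for $(\Pi^*_\rho,\alpha_h,h)$ in $s$, $w$ and $W$, and let
\[
\wh\sigma_n^2:=\frac1{\rho^2}\Big(\int_0^T\frac{\wh w^2}{S^2}\,dN+\frac{\wh W^2}{\ov N(T)}\Big).
\]
Let $M(x):=N(x)-\int_0^xS\,d\Lambda$. Let $f:=w/v$ on $[0,h]$ and $f:=W/m$ on $(h,\infty)$. For an arbitrary sequence $\omega_n\to\infty$, put
\[
\mathcal D_n:=\{(R,\rho):\ 0\le R<\infty,\ \ \rho\ge1,\ \ 1-\rho\gamma_1\ge\omega_n/\sqrt m\}.
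\]
We often omit the arguments $R$ and $\rho$. The standard normal cdf is denoted by $\Phi$.

\begin{theorem}\label{T1}
Assume (C1) or (C2), and let $T$ be admissible.

\noindent(i) We have
\[
\sup_{\mathcal D_n}\frac1{\sigma_n}\Big|\log\frac{\wh\Pi}{\Pi^*}+\frac1\rho\int_0^\infty f\,dM\Big|\toP0\quad\text{and}\quad\sup_{\mathcal D_n}\Big|\frac{\wh\sigma_n}{\sigma_n}-1\Big|\toP0 .
\]
(ii) If $b_n=O(1)$, there is a constant $C$ such that $|\log(\Pi^*/\Pi)|\le Cb_n\sqrt{q_n}\,\sigma_n$ on $\mathcal D_n$ for all large $n$.

\noindent(iii) If $b_n\to0$, then
\[
\sup_{(R,\rho)\in\mathcal D_n}\ \sup_{z\in\mathbb R}\Big|\PP\Big(\log\frac{\wh\Pi_\rho(R)}{\Pi_\rho(R)}\le z\,\wh\sigma_n\Big)-\Phi(z)\Big|\to0,
\]
and, for every $z>0$,
\begin{equation}\label{band}
\limsup_{n\to\infty}\PP\Big(\sup_{(R,\rho)\in\mathcal D_n,\ R\ge T}\frac{|\log(\wh\Pi/\Pi)|}{\wh\sigma_n}>z\Big)\le2\Phi(-z)+\tfrac14e^{-z^2/2}.
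\end{equation}
(iv) The requirement $\omega_n\to\infty$ is necessary. If $b_n\to0$ and $\sqrt m(1-\rho_n\gamma_1)\to y\in[0,\infty)$, then $\PP(\wh\Pi_{\rho_n}(R)=\infty)\to\Phi(-y)>0$.
\end{theorem}

\noindent When $b_n\to0$, the interval $\wh\Pi e^{\pm1.96\wh\sigma_n}$ therefore has asymptotic level $95\%$, wherever the retention lies. By \eqref{band}, replacing $1.96$ by $2.21$ gives a band of asymptotic level at least $95\%$ for all $(R,\rho)\in\mathcal D_n$ with $R\ge T$ simultaneously.\smallskip

\noindent Under heavy-tailed censoring the limits are explicit. For a fixed $\rho\in[1,1/\gamma_1)$, put
\[
d:=1-\rho\gamma_1,\qquad\kappa:=pd/\rho,\qquad L(c):=\frac{\log_+c}{\rho\gamma_1}+\frac1d,\qquad y_c:=(c\wedge1)^{1/(p\gamma_1)},
\]
and
\begin{align*}
B(c)&:=\frac{L(c)}{\gamma_1(1-p\tau_1)}-\frac{\Psi(c)}\rho-\frac{c^{\tau_1/\gamma_1}}{\gamma_1(d-\rho\tau_1)},\\
V(c)&:=\frac p{\rho^2}\int_0^1(y\vee y_c)^{-2\kappa}dy+\frac{L(c)^2}p .
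\end{align*}

\begin{theorem}\label{T2}
Assume \eqref{so}, and let $\ov G$ be continuous and regularly varying. Let $k\to\infty$, $k/n\to0$, $h=H^{\leftarrow}(1-k/n)$, $T=Z_{n-k:n}$ and $\sqrt kA_1(h)\to\lambda_1\in\mathbb R$. Let $R=R_n\ge0$.

\noindent(i) If $R/h\to c\in[0,\infty)$, where $c>0$ or $\kappa<1/2$, then
\[
\sqrt k\,\frac{\Pi_\rho(R)}{\Pi_\rho(R\vee h)}\log\frac{\wh\Pi_\rho(R)}{\Pi_\rho(R)}\toD\mathcal N\big(\lambda_1B(c\vee1),\,V(c)\big).
\]
(ii) If $R/h\to0$ and $\kappa\ge1/2$, then $q_n\to0$ and $\sigma_n^{-1}\log(\wh\Pi/\Pi)\toD\mathcal N(0,1)$, whatever the value of $\lambda_1$. If $\kappa>1/2$, then $\sigma_n^2\asymp1/(n\ov H(R))$.

\noindent(iii) If $R/h\to\infty$, at any speed, and $\tau_1<0$, then
\[
\frac{\sqrt k}{\log(R/h)}\log\frac{\wh\Pi_\rho(R)}{\Pi_\rho(R)}\toD\mathcal N\Big(\frac{\lambda_1}{\rho\gamma_1^2(1-p\tau_1)},\frac1{p\rho^2\gamma_1^2}\Big).
\]
(iv) If $R/h\to1$, then
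\[
\sqrt k\,\frac{\wh\Pi^\circ_\rho(R)-\Pi_\rho(R)}{(R/h)^{-1/(\rho\gamma_1)}R\,\ov F(h)^{1/\rho}}\toD\mathcal N(\mu,\sigma^2),
\]
where
\[
\mu=\frac{\rho\lambda_1}{d^2(1-p\tau_1)}-\frac{\rho\lambda_1}{d(d-\rho\tau_1)},\qquad\sigma^2=\frac{\gamma_1^2}{d^2}\Big(p+\frac{\rho^2}{pd^2}\Big).
\]
\end{theorem}

\noindent Part (iv) is the situation of Theorem 2.1 of Soltane et al. (2016), without their second-order condition on $G$. It corrects the mean and the variance printed in the arXiv version of that paper, whose variance can be negative (see Section \ref{sec3}). Part (iii) is the familiar behaviour of Weissman-type estimators and is included for completeness. Part (i), with $R=0$ and $\rho=1$, supplies the variance left implicit by Soltane et al. (2015). In their normalization it equals
\[
\frac{\gamma_1^2}{(1-\gamma_1)^2}\Big(\frac p{1-2p(1-\gamma_1)}+\frac1{p(1-\gamma_1)^2}\Big).
\]

\noindent We turn to optimality. Fix $G$, $\rho\ge1$, $0<\gamma'<\gamma''<1/\rho$ and $x_0,K>0$. Fix also a continuous, nonincreasing, regularly varying function $a:[x_0,\infty)\to(0,1/2]$ that tends to zero. Let $\mathcal F$ be the class of continuous cdf's on $(0,\infty)$ that have $\Lambda(x_0)\le K$ and satisfy \eqref{vm} for some $\gamma_1\in[\gamma',\gamma'']$, with $\Lambda$ locally absolutely continuous on $[x_0,\infty)$. A member is \emph{interior} if $\Lambda(x_0)<K$, $\gamma'<\gamma_1<\gamma''$ and \eqref{vm} holds with $a/2$. We use the threshold
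\begin{equation}\label{Topt}
T:=\inf\{t\ge x_0:\ \ov N(t)\,a(t)^2\le1\},
\end{equation}
which depends neither on $R$ nor on any knowledge of $G$. For $F\in\mathcal F$, let $h$ solve $nQ(h)a(h)^2=1$, and write $\sigma_n(F,R)$ and $q_n(F,R)$ for the quantities \eqref{sig}. Let $\PP_F$ be the law of the whole sample. The risk of an estimator $\widetilde\Pi$ is
\[
\mathcal R_n(\widetilde\Pi;F,R,z):=\PP_F\big(|\log(\widetilde\Pi/\Pi_\rho(R))|>z\,\sigma_n(F,R)\big).
\]
Given $F_0$, let $\mathcal U_n(b)$ be the set of $F\in\mathcal F$ whose Kullback--Leibler divergence $\mathrm{KL}(\PP_F,\PP_{F_0})$ is at most $b$.

\begin{theorem}\label{T3}
Let $G$ be any cdf with unbounded support, and let $T$ be given by \eqref{Topt}.

\noindent(i) $\displaystyle\lim_{z\to\infty}\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\ \sup_{R\ge0}\ \mathcal R_n(\wh\Pi;F,R,z)=0$.\smallskip

\noindent Now let $F_0$ be interior and let $R_n\ge0$ be any sequence. Let $\widetilde\Pi$ be any sequence of estimators, which may use $G$.

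\noindent(ii) For some $z_0>0$ that depends neither on $(R_n)$ nor on $\widetilde\Pi$,
\[
\liminf_{n\to\infty}\sup_{F\in\mathcal U_n(4)}\mathcal R_n(\widetilde\Pi;F,R_n,z_0)\ge1/4 .
\]
(iii) If $q_n(F_0,R_n)\to0$, then for every $z>0$,
\[
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{F\in\mathcal U_n(b)}\mathcal R_n(\widetilde\Pi;F,R_n,z)\ge2\Phi(-z).
\]
For $\widetilde\Pi=\wh\Pi$, the supremum tends to $2\Phi(-z)$ for every $b$.
\end{theorem}

\noindent Thus $\sigma_n$ is the minimax rate at every retention. Two questions are left open: the exact constant when $q_n$ does not vanish, and adaptation to an unknown function $a$.

\section{\textbf{Numerical illustration}}\label{sec3}

\noindent We evaluate the formulas above; no simulation is involved. We take the Burr model of Soltane et al. (2016),
\[
\ov F(x)=(1+x^{\eta/\gamma_1})^{-1/\eta},\qquad\ov G(x)=(1+x^{\eta/\gamma_2})^{-1/\eta}.
\]
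Here $\tau_1=-\eta$, and $F$ is interior to a class $\mathcal F$ with $a(x)=2x^{-\eta/\gamma_1}$. In Theorem \ref{T3} we then have $h^{1/(p\gamma_1)}\asymp n^{1/(1+2p\eta)}$ and $m\asymp n^{2p\eta/(1+2p\eta)}$. For a fixed retention, $w(x)\asymp x^{-\kappa/(p\gamma_1)}$ and $v(x)\asymp nx^{-1/(p\gamma_1)}$ on $[1,h]$. By \eqref{sig}, the minimax rate is
\[
\sigma_n\asymp\begin{cases}n^{-1/2},&\kappa>1/2,\\ (n^{-1}\log n)^{1/2},&\kappa=1/2,\\ n^{-(\kappa+p\eta)/(1+2p\eta)},&\kappa<1/2.\end{cases}
\]
In the first two cases $q_n\to0$, so the constant is optimal as well. For $R\ge h$ the rate is $n^{-p\eta/(1+2p\eta)}(1+\log(R/h))$. If $G$ is replaced by the standard exponential law, then $h\sim\log n$ and the second term of \eqref{sig} dominates. The minimax rate at a fixed retention becomes $(\log n)^{-(d+\rho\eta)/(\rho\gamma_1)}$.\smallskip

\noindent Table \ref{Tab} uses the parameter values of Soltane et al. (2016) with $\rho=1$. Their variance formula is negative in four of the six cases and too small in the other two.

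\begin{table}[h]\centering
\begin{tabular}{cc|rc|cc}\hline\hline
$\gamma_1$&$p$&2016 formula&correct $\sigma^2$&$\kappa$&rate for fixed $R$\\\hline
$0.10$&$0.4$&$0.0073$&$0.0430$&$0.36$&$n^{-23/60}$\\
$0.10$&$0.6$&$-0.0002$&$0.0328$&$0.54$&$n^{-1/2}$\\
$0.10$&$0.8$&$-0.0023$&$0.0289$&$0.72$&$n^{-1/2}$\\
$0.25$&$0.4$&$0.0810$&$0.5383$&$0.30$&$n^{-1/3}$\\
$0.25$&$0.6$&$-0.0318$&$0.3959$&$0.45$&$n^{-6/13}$\\
$0.25$&$0.8$&$-0.0711$&$0.3358$&$0.60$&$n^{-1/2}$\\\hline\hline
\end{tabular}\medskip
\caption{Asymptotic variances for $R/h\to1$, and minimax rates, in the Burr model with $\eta=1/4$ and $\rho=1$.}\label{Tab}
\end{table}

\section{\textbf{Proofs}}\label{sec4}

\noindent We first collect some facts and notation. The process $M$ is a martingale. For a bounded predictable $\varphi$, the integral $\int_0^\cdot\varphi\,dM$ is a square integrable martingale with second moment $\EE\int_0^\cdot\varphi^2S\,d\Lambda$ (Gill, 1980). We have $\EE S=v\ge nQ$ and $nQ(t)=\int_t^\infty v\,d\Lambda$. The functions $v(x)/\ov F(x)=n\ov G(x-)$ and $Q(x)/\ov F(x)=\EE[\ov G(X-)\mid X>x]$ are nonincreasing. Hence, for $u\le x$ and $\beta>0$,
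\begin{equation}\label{basic}
\frac{v(u)}{v(x)}\wedge\frac{Q(u)}{Q(x)}\ge e^{\Lambda(x)-\Lambda(u)}\qquad\text{and}\qquad\int_0^x\frac{d\Lambda}{v^\beta}\le\frac1{\beta\,v(x)^\beta}.
\end{equation}
Choose $\varepsilon_n\downarrow0$ so slowly that $T$ belongs, with probability tending to one, to
\[
I=[h_-,h_+]:=\{t:\ |Q(t)/Q(h)-1|\le\varepsilon_n\}.
\]
We argue on this event. By \eqref{basic} and the regular variation of $\ov F$,
\begin{equation}\label{win}
\Lambda(h_+)-\Lambda(h_-)\le3\varepsilon_n,\quad\frac{h_+}{h_-}\to1,\quad\int_Iv\,d\Lambda\le2\varepsilon_nm,\quad v(h_+)\ge\frac m2 .
\end{equation}
Put
\[
U_j(x):=\int_0^x\frac{dM}{v^j},\qquad\chi(x):=m^{-1/8}v(x)^{-3/8},\qquad\ov M:=M(\infty)-M(h),
\]
\[
g(x):=\Lambda(x)-\Lambda(h)-\alpha_h\log(x/h),\qquad\Delta:=\wh\alpha-\alpha_h .
\]
Note that $\chi\le2m^{-1/2}$ on $[0,h_+]$. Let $\nu$ be the probability measure on $(R,\infty)$ with density $e^{-\Lambda^*/\rho}/\Pi^*_\rho(R)$. Its survival function is $w$. With $\ell:=\log_+(R/h)$ and $\xi(x):=\log_+(x/(R\vee h))$, we have
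\begin{equation}\label{xi}
\log_+(x/h)=\ell+\xi(x)\ \ (x>R),\qquad\nu(\xi>y)=w(h)e^{-sy}\ \ (y\ge0).
\end{equation}
Below, $n$ is large and $C$ is a constant that may change from line to line. In the proof of Theorem \ref{T1} and in the Appendix, all bounds are uniform over $\mathcal D_n$. Under (C1), they involve $F$ only through $x_0$, $a$, and bounds on $1/\gamma_1$, on $\sqrt m\,a(h/2)$ and on the finite number $\sup_x\{\Lambda(2x)-\Lambda(x)\}$. Consequently, Theorem \ref{T1} also holds when $F$ varies with $n$ in $\mathcal F$.

\subsection{Proof of Theorem \ref{T1}}

\emph{Linearization.} Let $D:=\wh\Lambda-\Lambda^*$, and let $\zeta=\op(m^{-1/2})$ be as in Proposition \ref{P2}. The function $\wh\Lambda(x)$ differs from $\Lambda_n(x\wedge h)+\wh\alpha\log_+(x/h)$ by at most $2\zeta\mathbf 1\{x>h_-\}$. By Proposition \ref{P1},
\[
D(x)=U_1(x\wedge h)+\Delta\log_+(x/h)+D_1(x),
\]
where $|D_1(x)|\le\Op(1)\chi(x\wedge h)^2+2\zeta\mathbf 1\{x>h_-\}$. Lemma \ref{Lw} gives
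\[
\int|D_1|\,d\nu\le\Op(\sigma_n/\sqrt m)+2\zeta w(h_-)=\op(\sigma_n).
\]
Fubini's theorem, \eqref{xi} and Proposition \ref{P2} now yield
\begin{equation}\label{lin}
\int D\,d\nu=\int_0^h\frac wv\,dM+\frac{W\Delta}{\alpha_h}+\op(\sigma_n)=\int_0^\infty f\,dM+\op(\sigma_n).
\end{equation}
The term $\Delta\ell$ need not be small, so we remove it before expanding. With $D_0:=D-\Delta\ell$,
\[
\log(\wh\Pi/\Pi^*)=-\Delta\ell/\rho+\log\int e^{-D_0/\rho}d\nu .
\]
For $x>R$, Propositions \ref{P1} and \ref{P2} show that $|D_0(x)|\le\Op(1)\chi(x)$ if $x\le h_-$, and that $|D_0(x)|\le\Op(m^{-1/2})(1+\xi(x))$ if $x>h_-$. Since $s\sqrt m\ge\omega_n/2$, we have $e^{|D_0|}\le2e^{s\xi/2}$ for all $(R,\rho)\in\mathcal D_n$, with probability tending to one. By \eqref{xi} and Lemma \ref{Lw}(i),
\[
J:=\int D_0^2e^{|D_0|}d\nu\le\Op(1)\Big(\int\chi(x\wedge h)^2d\nu(x)+\frac{w(h)}{ms^2}\Big).
\]
The bracket is at most $C(m^{-1}+\omega_n^{-2})$. By Lemma \ref{Lw}, it is also at most $C\sigma_n(m^{-1/2}+\omega_n^{-1})$. Hence $J=\op(\sigma_n\wedge1)$. The inequalities $|e^{-u}-1+u|\le u^2e^{|u|}$ and $(\int D_0\,d\nu)^2\le J$ give
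\begin{equation}\label{tay}
\log(\wh\Pi/\Pi^*)=-\frac{\Delta\ell}\rho-\frac1\rho\int D_0\,d\nu+O(J)=-\frac1\rho\int D\,d\nu+\op(\sigma_n).
\end{equation}
Together with \eqref{lin}, this proves the first assertion of (i). We have $\int f^2v\,d\Lambda=\rho^2\sigma_n^2$, and $\sup f\le C\sigma_n/\sqrt m$ by Lemma \ref{Lw}. Lemma \ref{LB} therefore gives
\begin{equation}\label{clt}
\sup_{\mathcal D_n}\sup_z\big|\PP(\log(\wh\Pi/\Pi^*)\le z\sigma_n)-\Phi(z)\big|\to0 .
\end{equation}

\noindent\emph{Studentization.} For $R\le h_+$, the first expansion in \eqref{tay} is $\op(1)$ uniformly. It follows that $\wh w/w\toP1$ uniformly on $[0,h_+]$ and over $\mathcal D_n$; when $R>h_+$, both functions equal one on this interval. Also $S/v\toP1$ uniformly on $[0,h_+]$. Thus
\[
\int_0^T\frac{\wh w^2}{S^2}\,dN=(1+\op(1))\int_0^T\frac{w^2}{v^2}\,dN .
\]
Replacing $T$ by $h$ changes the last integral by at most $4w(h_-)^2m^{-2}\{N(h_+)-N(h_-)\}$, which is $\Op(\varepsilon_n\sigma_n^2)$. Since $w(u)^2=\int_u^\infty2w\,d\nu$,
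\[
\int_0^h\frac{w^2}{v^2}\,dN-\int_0^h\frac{w^2}v\,d\Lambda=\int2w(x)U_2(x\wedge h)\,d\nu(x)+\int_0^h\frac{w^2}v\Big(\frac Sv-1\Big)d\Lambda .
\]
Both terms are $\Op(\sigma_n^2/\sqrt m)$, by Proposition \ref{P1} and Lemma \ref{Lw}(iii).

For the second summand of $\wh\sigma_n^2$, we have $\ov N(T)/m\toP1$, $\wh\alpha/\alpha_h\toP1$, $\wh w(T)/w(h)\toP1$ and $\wh\alpha/\rho-1=s(1+\Op(1/\omega_n))$. As $w(h_-)=1$ when $R>h_-$,
\[
|\log_+(R/T)-\ell|\le w(h_-)\log(h_+/h_-)=o(W).
\]
Consequently
\begin{equation}\label{What}
\sup_{\mathcal D_n}\Big|\frac{\wh W^2/\ov N(T)}{W^2/m}-1\Big|\toP0,
\end{equation}
which completes the proof of (i).\smallskip

\noindent\emph{Bias.} By the definitions of $\nu$ and $g$,
\begin{equation}\label{bias}
\Pi/\Pi^*=\int\exp\big(-g(x)\mathbf 1\{x>h\}/\rho\big)\,d\nu(x).
\end{equation}
By Lemma \ref{Lg}(iii), the exponent is bounded in absolute value by $\epsilon\ell+\epsilon(1+\xi)\mathbf 1\{x>h\}$, where $\epsilon:=Cb_n/\sqrt m\le s/2$. Using \eqref{xi}, and Jensen's inequality for the lower bound, we get
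\[
-\epsilon\ell-\epsilon w(h)\Big(1+\frac1s\Big)\le\log\frac\Pi{\Pi^*}\le\epsilon\ell+w(h)\Big(\frac{se^\epsilon}{s-\epsilon}-1\Big).
\]
Both bounds are at most $C\epsilon W$ in absolute value. Since $W/\sqrt m=\rho\sqrt{q_n}\,\sigma_n$, this proves (ii). The first assertion of (iii) follows from (i), (ii) and \eqref{clt}.\smallskip

\noindent\emph{The band.} Let $R\ge h_-$. Then $w=1+o(1)$ on $[0,h]$, and $W\ge1-o(1)$ because $\alpha_h/s\ge1$. By \eqref{osc} below, $\int U_1(x\wedge h)\,d\nu=U_1(h)+\op(m^{-1/2})$. Put $u_n:=m\int_0^hd\Lambda/v$, so that $u_n\le1$ by \eqref{basic}. By (i) and (ii), uniformly for $R\ge h_-$,
\[
-\frac{\log(\wh\Pi/\Pi)}{\wh\sigma_n}=\frac{\sqrt m\,U_1(h)+W\,\ov M/\sqrt m}{\sqrt{u_n+W^2}}+\op(1).
\]
It suffices to consider subsequences along which $u_n\to u\in[0,1]$. By Lemma \ref{LB} and the Cram\'er--Wold device, $(\sqrt m\,U_1(h),\ov M/\sqrt m)\toD(\sqrt u\,\mathcal N_1,\mathcal N_2)$, with independent standard normal variables $\mathcal N_1$ and $\mathcal N_2$. For $W\ge1$ we have $\arctan(\sqrt u/W)\le\pi/4$. By the continuous mapping theorem, the left side of \eqref{band} is thus at most
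\[
\PP\Big(\sup_{0\le t\le\pi/4}|\mathcal N_1\sin t+\mathcal N_2\cos t|\ge z\Big).
\]
This event requires $|\mathcal N_2|\ge z$, or an upcrossing of $z$, or a downcrossing of $-z$, up to a null set. The process is stationary Gaussian, and both it and its derivative have variance one. By Rice's formula, each kind of crossing occurs at rate $e^{-z^2/2}/(2\pi)$. This gives \eqref{band}, which is the tube bound of Hotelling (1939) for an arc of length $\pi/4$.\smallskip

\noindent\emph{Sharpness.} If $b_n\to0$, then Proposition \ref{P2} and Lemmas \ref{Lg} and \ref{LB} give $\sqrt m(\gamma_1\wh\alpha-1)\toD\mathcal N(0,1)$. With probability tending to one, $\Lambda_n(T)$ is finite, and then $\wh\Pi_{\rho_n}(R)=\infty$ exactly when $\wh\alpha\le\rho_n$. This proves (iv).\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

The proof of Lemma \ref{Lg} shows that $m\sim pk$. So (C2) holds, $T$ is admissible, and \eqref{clt} applies. It remains to evaluate the bias and $\sigma_n$. We have $s\to s_0:=d/(\rho\gamma_1)$. By Karamata's theorem, $\Pi_\rho(x)\sim x\ov F(x)^{1/\rho}/s_0$, which is regularly varying with index $-s_0$.

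Suppose that $R/h\to c<\infty$. By \eqref{bias} and \eqref{xi},
\[
\frac\Pi{\Pi^*}-1=w(h)\int_1^\infty\big(e^{-g((R\vee h)x)/\rho}-1\big)\,s\,x^{-s-1}dx .
\]
For any $\eta>0$ and all $x\ge1$, Potter's bounds give $e^{|g(hx)|}\le2x^\eta$ for large $n$. Lemma \ref{Lg}(iv) and dominated convergence then yield
\begin{equation}\label{b2}
\frac{\log(\Pi^*/\Pi)}{w(h)A_1(h)}\to\frac{s_0}\rho\int_1^\infty\psi((c\vee1)x)\,x^{-s_0-1}dx=B(c\vee1).
\end{equation}
To compute the integral we used $\Psi(cx)=\Psi(c)+c^{\tau_1/\gamma_1}\Psi(x)$ and
\begin{equation}\label{int}
\int_1^\infty\Psi(x)\,\beta x^{-\beta-1}dx=\frac1{\gamma_1(\gamma_1\beta-\tau_1)},\qquad\beta>0.
\end{equation}
In particular $\Pi^*_\rho(h)\sim\Pi_\rho(h)$. Since $\Pi^*_\rho-\Pi_\rho$ is constant on $[0,h]$, the ratio $\Pi^*_\rho/\Pi_\rho$ tends to one uniformly there. Hence $w(h)\sim\Pi_\rho(R\vee h)/\Pi_\rho(R)$.

For the variance, the definition of $W$ gives $kW^2/(m\rho^2w(h)^2)\to L(c)^2/p$. Fix $0<\eta<1$. Uniformly in $x\in[\eta,1]$,
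\[
\frac k{v(hx)}\to x^{1/(p\gamma_1)},\quad\Lambda(hx)-\Lambda(h)\to\frac{\log x}{\gamma_1},\quad\frac{w(hx)}{w(h)}\to(x\vee(c\wedge1))^{-s_0}.
\]
The substitution $y=x^{1/(p\gamma_1)}$ gives
\begin{equation}\label{v2}
\frac k{w(h)^2}\int_{\eta h}^h\frac{w^2}v\,d\Lambda\to p\int_{y_\eta}^1(y\vee y_c)^{-2\kappa}dy .
\end{equation}
If $c>0$, the same expression over $[0,\eta h]$ is at most $Ck/v(\eta h)\to Cy_\eta$, by \eqref{basic}.

For $c=0$, let $\Gamma:=\Pi_\rho^2/\ov H$. This function is positive, continuous on $[0,\infty)$, and regularly varying with index $(1-2\kappa)/(p\gamma_1)$. The increments of $\Lambda$ over dyadic intervals are bounded. Summing Potter's bounds over such intervals, we obtain for all $t\ge0$
\[
\int_0^t\Gamma\,d\Lambda\le C\,\Gamma(t)\ \text{ if }\kappa<\tfrac12,\qquad\int_t^\infty\Gamma\,d\Lambda\le C\,\Gamma(t)\ \text{ if }\kappa>\tfrac12 .
\]
For $\kappa<1/2$, the contribution of $[0,\eta h]$ is therefore at most $C\,\Gamma(\eta h)/\Gamma(h)\to Cy_\eta^{1-2\kappa}$. Letting $\eta\downarrow0$, we find $k\sigma_n^2/w(h)^2\to V(c)$ in both cases of (i). With \eqref{clt} and \eqref{b2}, this proves (i).

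If $c=0$ and $\kappa\ge1/2$, the limit in \eqref{v2} diverges as $\eta\downarrow0$. Hence $w(h)/\sqrt k=o(\sigma_n)$, so that $q_n\to0$ and the bias in \eqref{b2} is $o(\sigma_n)$. For $\kappa>1/2$,
\[
\int_0^h\frac{w^2}v\,d\Lambda\le\frac1{v(R)}+\frac C{n\Pi_\rho(R)^2}\int_R^\infty\Gamma\,d\Lambda\le\frac C{v(R)},
\]
while $1=w(R)\le C\sigma_n\sqrt{v(R)}$ by Lemma \ref{Lw}(ii). This proves (ii).

In case (iii), $\sigma_n\sim\ell/(\rho\gamma_1\sqrt{pk})$. By \eqref{bias} and the last assertion of Lemma \ref{Lg},
\[
\log(\Pi^*/\Pi)=(\alpha-\alpha_h)\ell/\rho+O(|A_1(h)|).
\]
The result follows from \eqref{clt} and the expansion of $\alpha-\alpha_h$ in that lemma.

In case (iv), $Q(R)/Q(h)\to1$, so we may enlarge $\varepsilon_n$ to have $R\in I$. The cumulative hazards that define $\wh\Pi^\circ$ and $\wh\Pi$ agree beyond $T$. If $R<T$, they differ by at most $2\zeta$ on $[R,T]$. Hence $\log(\wh\Pi^\circ/\wh\Pi)=\op(k^{-1/2})$. Now apply (i) with $c=1$. The denominator in (iv) is equivalent to $s_0\Pi_\rho(R)$, so $\mu=\lambda_1B(1)/s_0$ and $\sigma^2=V(1)/s_0^2$.\hfill$\Box$

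\subsection{Proof of Theorem \ref{T3}}

\emph{Upper bound.} For each $t\ge x_0$, the quantity $Q(t)\ge\ov H(2t)\{\Lambda(2t)-\Lambda(t)\}$ is bounded away from zero over $\mathcal F$. The function $Qa^2$ decreases strictly and continuously to zero on $[x_0,\infty)$. So $h$ is well defined for large $n$, and both $h$ and $m=a(h)^{-2}$ tend to infinity uniformly over $\mathcal F$. Since $a$ is regularly varying, (C1) holds, with $b_n=1$.

Given $0<\epsilon<1$, let $t_\pm$ solve $Q(t_\pm)=(1\mp\epsilon)Q(h)$. By \eqref{basic}, $t_-\ge x_0$ for large $n$. We have $\ov N(t_\pm)/m\toP1\mp\epsilon$ and $a(t_+)^2\le1/m\le a(t_-)^2$. As $\ov Na^2$ is nonincreasing, $\PP_F(t_-\le T\le t_+)\to1$ uniformly. Thus $T$ is admissible along every sequence in $\mathcal F$, and (i) follows from \eqref{clt} and Theorem \ref{T1}(ii).\smallskip

\noindent\emph{Behaviour on $\mathcal U_n(b)$.} Let $F_n\in\mathcal U_n(b)$. Any event $E$ satisfies
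\[
\PP_{F_n}(E)\log(1/\PP_{F_0}(E))\le b+\log2,
\]
so $\PP_{F_n}$ is contiguous with respect to $\PP_{F_0}$. The statistics $\wh\sigma_n^2$ and $\wh W^2/\ov N(T)$ do not involve $F$. By Theorem \ref{T1}(i) and \eqref{What}, they are ratio-consistent under each of the two sequences of laws. Contiguity then forces
\begin{equation}\label{cont}
\frac{\sigma_n(F_n,R_n)}{\sigma_n(F_0,R_n)}\to1\quad\text{and}\quad\frac{q_n(F_n,R_n)}{q_n(F_0,R_n)}\to1 .
\end{equation}
If $q_n(F_0,R_n)\to0$, the bias under $F_n$ is therefore $o(\sigma_n)$, by Theorem \ref{T1}(ii). The last assertion of (iii) follows from \eqref{clt}.\smallskip

\noindent\emph{A least favourable family.} From now on $R=R_n$, and quantities without a subscript $\theta$ refer to $F_0$. Put $\varphi:=f/(\rho\sigma_n)$. By Lemma \ref{Lw}(ii) and \eqref{basic},
\begin{equation}\label{phi}
\int_0^\infty\varphi^2v\,d\Lambda=1,\qquad0\le\varphi\le C_0\sqrt{q_n}\,a(h),\qquad\int_0^h\varphi\,d\Lambda\le\frac C{\sqrt m},
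\end{equation}
where $C_0\ge1$ does not depend on $(R_n)$. For a fixed real $\theta$ and large $n$, define $F_\theta$ by $d\Lambda_\theta=(1+\theta\varphi)\,d\Lambda$. The function $\varphi$ has a constant value $\varphi_\infty$ beyond $h$, so $F_\theta$ has tail index $\gamma_\theta=\gamma_1/(1+\theta\varphi_\infty)$.

The function $\gamma_\theta x\Lambda_\theta'(x)$ equals $\gamma_1x\Lambda'(x)$ for $x>h$. On $[x_0,h]$ the two differ by at most $2|\theta|C_0\sqrt{q_n}\,a(x)$. Since $F_0$ is interior, $F_\theta\in\mathcal F$ for large $n$ whenever $|\theta|\le\theta_0:=1/(4C_0)$. If $q_n\to0$, this holds for every $\theta$.

By \eqref{phi}, $v_\theta=ve^{\Lambda-\Lambda_\theta}\le2v\,e^{(\Lambda-\Lambda(h))_+/2}$ for large $n$. Integration by parts and \eqref{basic} give
\[
\int_h^\infty e^{(\Lambda-\Lambda(h))/2}v\,d\Lambda=m+\frac12\int_h^\infty e^{(\Lambda-\Lambda(h))/2}nQ\,d\Lambda\le2m .
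\]
Therefore
\begin{align*}
\mathrm{KL}(\PP_{F_\theta},\PP_{F_0})&=\int\{(1+\theta\varphi)\log(1+\theta\varphi)-\theta\varphi\}\,v_\theta\,d\Lambda\\
&\le\theta^2\int\varphi^2v_\theta\,d\Lambda\le4\theta^2 .
\end{align*}
The log-likelihood ratio of $\PP_{F_\theta}$ to $\PP_{F_0}$ equals
\[
\int\log(1+\theta\varphi)\,dN-\theta\int\varphi S\,d\Lambda=\theta\int\varphi\,dM-(1+o(1))\frac{\theta^2}2\int\varphi^2dN .
\]
Under $F_0$, the last integral has mean one and variance at most $\sup\varphi^2\to0$. Moreover $\int\varphi\,dM\toD\mathcal N(0,1)$, by Lemma \ref{LB}. The family is thus locally asymptotically normal with Fisher information one.

Let $\Pi_\theta$ be the premium function of $F_\theta$, and let $w_\theta(x):=\Pi_\theta(x\vee R)/\Pi_\theta(R)$. Differentiation under the integral and Fubini's theorem give
\[
\frac\partial{\partial\theta}\log\Pi_\theta(R)=-\frac1\rho\int_0^\infty\varphi\,w_\theta\,d\Lambda .
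\]
The following estimates are uniform for bounded $\theta$. Beyond $h$ we have $x\Lambda_\theta'(x)=\alpha+o(1)$ uniformly, and hence $\Pi_\theta(x)\sim x\ov F_\theta(x)^{1/\rho}/s$ uniformly in $x\ge h$. On $[0,h]$ we have $\Lambda_\theta-\Lambda\to0$ uniformly, by \eqref{phi}. These two facts show that $w_\theta/w\to1$ uniformly on $[0,h]$. The first also gives $\int_y^\infty\Pi_\theta(x)x^{-1}dx\sim\Pi_\theta(y)/s$ uniformly in $y\ge h$, whence $\int_h^\infty w_\theta\,d\Lambda\sim W$. Thus $\int\varphi w_\theta\,d\Lambda\sim\rho\sigma_n$, and
\begin{equation}\label{sep}
\sigma_n^{-1}\{\log\Pi_\theta(R)-\log\Pi_0(R)\}\to-\theta .
\end{equation}

\noindent\emph{Lower bounds.} Take $z_0:=\theta_0/3$. Both $F_0$ and $F_{\theta_0}$ lie in $\mathcal U_n(4)$. By \eqref{cont} and \eqref{sep}, for large $n$ no value of $\widetilde\Pi$ is within the allowed error of both premiums. So the two risks add up to at least one minus the total variation distance between the two laws. By local asymptotic normality, this bound tends to $2\Phi(-\theta_0/2)>1/2$. This proves (ii).

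For (iii) we use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal family with information one and a parameter satisfying \eqref{sep}, it states that every sequence of estimators satisfies
\[
\sup_{\Theta}\liminf_{n\to\infty}\max_{\theta\in\Theta}\PP_{F_\theta}\big(|\log\widetilde\Pi-\log\Pi_\theta(R)|>z'\sigma_n\big)\ge2\Phi(-z'),\qquad z'>0,
\]
where $\Theta$ runs over the finite subsets of $\mathbb R$. Since $q_n\to0$, each finite subfamily eventually lies in $\mathcal U_n(b)$ for $b$ large enough. Use \eqref{cont} and let $z'\downarrow z$.\hfill$\Box$

\section{\textbf{Appendix}}

\noindent The assumptions of Theorem \ref{T1} and the notation of Section \ref{sec4} are in force. The first proposition expands the Kaplan--Meier estimator with an error that decreases as one moves down from the threshold. This is needed for low retentions.

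\begin{proposition}\label{P1}
Uniformly on $[0,h_+]$,
\[
|S/v-1|+|U_1|+v|U_2|=\Op(\chi)\qquad\text{and}\qquad\Lambda_n-\Lambda-U_1=\Op(\chi^2).
\]
\end{proposition}

\begin{proof}
For $j\ge0$ such that $m_j:=2^{j-1}m\le n$, let $x_j$ be the largest $x\le h_+$ with $v(x)\ge m_j$. It exists because $v$ is left-continuous. Every $x\le h_+$ satisfies $m_j\le v(x)<2m_j$ for some $j$, and then $x\le x_j$. Suppose that a process $\Xi$ satisfies $\EE\sup_{[0,x_j]}|\Xi|\le Cm_j^{-\beta}$ for all $j$. Then, for every $\eta>0$,
\begin{equation}\label{peel}
\EE\sup_{[0,h_+]}|\Xi|\,v^\beta(m/v)^\eta\le C\sum_{j\ge0}2^{-j\eta}<\infty .
\end{equation}
The process $S/v-1$ is a left-continuous martingale in its own filtration, with variance at most $1/v$. By \eqref{basic}, the martingales $U_1$ and $U_2$ have variances at most $1/v$ and $1/v^3$. Doob's inequality and \eqref{peel}, with $\eta=1/8$ and $\beta=1/2$ or $3/2$, prove the first assertion.

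In particular, $S\ge v/2\ge2$ on $[0,h_+]$ with probability tending to one. On that event, the inequality $|\log(1-u)+u|\le u^2$ for $0\le u\le1/2$ gives
\[
|\Lambda_n-\Lambda-U_1|(x)\le4\int_0^x\frac{dN}{v^2}+\Big|\int_0^x\Big(\frac1S-\frac1v\Big)\mathbf 1\{S\ge v/2\}\,dM\Big| .
\]
The first term is nondecreasing, with mean at most $4/v(x)$. The martingale in the second has variance at most $2\int_0^x\EE(S-v)^2v^{-3}d\Lambda\le v(x)^{-2}$. Apply Doob's inequality and \eqref{peel} with $\beta=1$ and $\eta=1/4$.
\end{proof}

\noindent The second proposition deals with the fitted tail and the random threshold.

\begin{proposition}\label{P2}
We have $\ov N(T)/m\toP1$,
\[
\Delta/\alpha_h=\ov M/m+\op(m^{-1/2})=\Op(m^{-1/2}),
\]
and
\[
\zeta:=\sup_{t\in I}|\Lambda_n(t)-\Lambda_n(h)-\wh\alpha\log(t/h)|=\op(m^{-1/2}).
\]
\end{proposition}

\begin{proof}
The binomial variables $\ov N(h_\pm)$ equal $m(1+\op(1))$, which gives the first claim. By \eqref{win} and Doob's inequality,
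\begin{equation}\label{osc}
\sup_I|M-M(h)|=\Op(\sqrt{\varepsilon_nm}),\qquad\sup_I|U_1-U_1(h)|=\Op(\sqrt{\varepsilon_n/m}).
\end{equation}
Since $\sum_i\log_+(Z_i/T)=\int_T^\infty S(x)x^{-1}dx$, we have
\[
\ov N(T)(1-\alpha_h/\wh\alpha)=M(\infty)-M(T)+\int_T^\infty S\,dg=\ov M+\op(\sqrt m),
\]
by \eqref{osc} and Lemma \ref{Lg}(ii). As $\EE\ov M^2=m$, the second claim follows. By Proposition \ref{P1}, the expression inside $\zeta$ equals
\[
U_1(t)-U_1(h)+g(t)-\Delta\log(t/h)+\Op(1/m).
\]
Each part is $\op(m^{-1/2})$ on $I$, by \eqref{osc}, Lemma \ref{Lg}(i) and \eqref{win}.
\end{proof}

\begin{lemma}\label{Lg}
The following assertions hold.

\noindent(i) $|\alpha_h-\alpha|\le C(b_n\wedge1)/\sqrt m$ and $\sup_I|g|=o(m^{-1/2})$.

\noindent(ii) $\sup_{t\in I}|\int_t^\infty S\,dg|=\op(\sqrt m)$.

\noindent(iii) $|g(x)|\le Cb_nm^{-1/2}(1+\log(x/h))$ for $x\ge h$.

\noindent(iv) Under (C2), $Q(h)/\ov H(h)\to p$,
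\[
\frac{\alpha-\alpha_h}{A_1(h)}\to\frac1{\gamma_1^2(1-p\tau_1)},\qquad\frac{g(hx)}{A_1(h)}\to\psi(x):=\frac{\log x}{\gamma_1^2(1-p\tau_1)}-\Psi(x).
\]
The last convergence is locally uniform, and $|g(hx)|\le C_\eta|A_1(h)|x^\eta$ for $x\ge1$ and any $\eta>0$. If $\tau_1<0$, then $g(hx)=(\alpha-\alpha_h)\log x+O(|A_1(h)|)$ uniformly in $x\ge1$.
\end{lemma}

\begin{proof}
We have $Q(h)=\EE(\Lambda(Z)-\Lambda(h))_+$. By the definition of $\alpha_h$, the sum
\[
\Sigma:=\int_h^\infty S\,dg=\sum_{i=1}^ng(Z_i)\mathbf 1\{Z_i>h\}
\]
is therefore centred.

Assume (C1). The number $\alpha_h$ is an average of $x\Lambda'(x)$ over $x>h$, with weight $\ov H(x)/x$. So $|\alpha_h-\alpha|\le\alpha a(h)$. It follows that $|g'(x)|\le2\alpha a(h)/x$ for $x\ge h$, and that $|g'|\le Cm^{-1/2}\Lambda'$ on $[h/2,\infty)$. With \eqref{win}, this gives (i) and (iii). Next,
\[
\EE\Sigma^2\le\frac{Cn}m\EE(\Lambda(Z)-\Lambda(h))_+^2=\frac{2C}m\int_h^\infty nQ\,d\Lambda\le\frac{2C}m\int_h^\infty v\,d\Lambda=2C .
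\]
Also $\EE\int_IS\,|dg|\le C\varepsilon_n\sqrt m$ by \eqref{win}. This proves (ii).

Assume (C2), and put $r(x):=\Lambda(x)-\alpha\log x$. Condition \eqref{so} says that
\[
(r(tx)-r(t))/A_1(t)\to-\Psi(x).
\]
By the uniform inequalities for extended regular variation (de Haan and Ferreira, 2006, Theorem B.2.18), this convergence is locally uniform, and the ratio is bounded in absolute value by $C_\eta x^\eta$ for $x\ge1$ and large $t$.

Given $Z>h$, the variable $Z/h$ converges in law to a Pareto variable with index $1/(p\gamma_1)$. By Potter's bounds, its moments of order less than $1/(p\gamma_1)$ stay bounded. Using \eqref{int}, we obtain
\[
\EE[\log(Z/h)\mid Z>h]\to p\gamma_1,\qquad\frac{\EE[r(Z)-r(h)\mid Z>h]}{A_1(h)}\to-\frac p{\gamma_1(1-p\tau_1)}.
\]
The ratio of the second conditional expectation to the first is $\alpha_h-\alpha$, and $Q(h)/\ov H(h)$ is $\alpha_h$ times the first. Since
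\[
g(hx)=r(hx)-r(h)+(\alpha-\alpha_h)\log x,
\]
we get (i), and (iv) except for its last sentence.

Summing increments over the intervals $[he^j,he^{j+1}]$ gives
\[
|r(hx)-r(h)|\le C\sum_{0\le j\le\log x}|A_1(he^j)|,\qquad x\ge1 .
\]
This proves (iii). If $\tau_1<0$, then $|A_1|$ is regularly varying with negative index, so the sum is $O(|A_1(h)|)$. This completes (iv). Finally, $\EE\Sigma^2\le Cn\ov H(h)A_1(h)^2=O(1)$. For $t\in I$ we have $|\int_t^hS\,dg|\le2S(h_-)\sup_I|g|$, and $\EE S(h_-)\le n\ov H(h/2)=O(m)$. This proves (ii).
\end{proof}

\begin{lemma}\label{Lw}
Uniformly over $\mathcal D_n$, we have $\omega_n/(2\sqrt m)\le s\le C$, and:

\noindent(i) $w(h_-)/w(h_+)\to1$, and $w(h)\le Cw(h)/s\le CW\le C\sigma_n\sqrt m$.

\noindent(ii) $\sup f\le CW/m$, and $w(x)\le C\sigma_n\sqrt{v(x\wedge h)}$ for all $x\ge0$.

\noindent(iii) $\displaystyle\int\chi(x\wedge h)^2d\nu(x)\le\frac{C\sigma_n}{\sqrt m}$ and $\displaystyle\int\frac{\chi(x\wedge h)}{v(x\wedge h)}\,w(x)\,d\nu(x)\le\frac{C\sigma_n^2}{\sqrt m}$.
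\end{lemma}

\begin{proof}
The bounds on $s$ follow from Lemma \ref{Lg}(i) and $\alpha/\rho-1\ge1-\rho\gamma_1$. In particular $1\le\rho<\alpha_h\le C$. For $0\le x<y$,
\[
\Pi^*_\rho(x)-\Pi^*_\rho(y)\le(y-x)e^{-\Lambda^*(x)/\rho},\qquad\Pi^*_\rho(y)\ge y\,e^{-\Lambda^*(2y)/\rho}.
\]
Since $\Lambda^*(2y)-\Lambda^*(y)\le C$, it follows that
\begin{equation}\label{har}
1\le\frac{w(x)}{w(y)}\le\frac{\Pi^*_\rho(x)}{\Pi^*_\rho(y)}\le1+C\Big(1-\frac xy\Big)e^{\Lambda^*(y)-\Lambda^*(x)}.
\end{equation}
Part (i) follows from this, \eqref{win}, and the definitions of $W$ and $\sigma_n$.

For $x\le h$, \eqref{har} and \eqref{basic} give $w(x)/v(x)\le Cw(h)/v(h)\le CW/m$. This is the first claim of (ii). For the second, suppose first that $\Lambda(x)\ge\Lambda(h)-1$. Then $w(x)\le Cw(h)\le C\sigma_n\sqrt m$, and $m\le v(x\wedge h)$. Otherwise, choose $y<h$ with $\Lambda(y)=\Lambda(x)+1$. By \eqref{har},
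\[
\rho^2\sigma_n^2\ge\int_x^y\frac{w^2}v\,d\Lambda\ge\frac{w(y)^2}{v(x)}\ge\frac{w(x)^2}{C\,v(x)} .
\]

By (ii), $v(x\wedge h)\ge m\vee(w(x)/(C\sigma_n))^2$. Under $\nu$, the variable $w(x)$ is uniformly distributed on $(0,1)$. The two integrals in (iii) are therefore bounded, respectively, by
\[
\frac{C\sigma_n}{m^{1/4}}\int_0^\infty\frac{dz}{(m\vee z^2)^{3/4}}\qquad\text{and}\qquad\frac{C\sigma_n^2}{m^{1/8}}\int_0^\infty\frac{z\,dz}{(m\vee z^2)^{11/8}} .
\]
The last two integrals equal $3m^{-1/4}$ and $\frac{11}6m^{-3/8}$.
\end{proof}

\begin{lemma}\label{LB}
Let $\varphi$ be bounded and deterministic, with $\|\varphi\|^2:=\int\varphi^2v\,d\Lambda>0$. For an absolute constant $C$,
\[
\sup_z\Big|\PP\Big(\int_0^\infty\varphi\,dM\le z\|\varphi\|\Big)-\Phi(z)\Big|\le C\,\frac{\sup|\varphi|}{\|\varphi\|}.
\]
\end{lemma}

\begin{proof}
The integral is a sum of $n$ independent copies of the centred variable $\delta\varphi(Z)-\int_0^Z\varphi\,d\Lambda$, and its variance is $\|\varphi\|^2$. Let $P(x):=\int_0^x|\varphi|\,d\Lambda$. Then $\EE P(Z)^3<\infty$, because $\Lambda(Z)\le\Lambda(X)$ and $\Lambda(X)$ is exponentially distributed. By H\"older's inequality,
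\begin{align*}
\EE P(Z)^3=3\int P^2|\varphi|\ov H\,d\Lambda&=3\,\EE[\delta P(Z)^2|\varphi(Z)|]\\
&\le3\,(\EE P(Z)^3)^{2/3}(\EE\,\delta|\varphi(Z)|^3)^{1/3}.
\end{align*}
Hence $\EE P(Z)^3\le27\,\EE\,\delta|\varphi(Z)|^3$. The third absolute moments of the summands thus add up to at most $C\int|\varphi|^3v\,d\Lambda\le C\|\varphi\|^2\sup|\varphi|$. The Berry--Esseen theorem gives the result.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} 10, 151--174.

Bladt, M., Goegebeur, Y. and Guillou, A. (2026). Asymptotically unbiased estimation of the extreme value index under random censoring. \emph{Insurance Math. Econom.} 127, 103225.

Bladt, M. and {\O}hlenschl{\ae}ger, C. (2024). Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

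Cs\"org\H{o}, S. (1996). Universal Gaussian approximations under random censorship. \emph{Ann. Statist.} 24, 2744--2778.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Gill, R.D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

Goegebeur, Y., Guillou, A. and Qin, J. (2024). Conditional tail moment and reinsurance premium estimation under random right censoring. \emph{TEST} 33, 230--250.

Grama, I., Tricot, J.-M. and Petiot, J.-F. (2014). Estimation of the extreme survival probabilities from censored data. \emph{Bul. Acad. \c{S}tiin\c{t}e Repub. Mold. Mat.}, no. 1, 33--62.

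de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.} 61, 440--460.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Necir, A., Meraghni, D. and Meddi, F. (2007). Statistical estimate of the proportional hazard premium of loss. \emph{Scand. Actuar. J.}, no. 3, 147--161.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} 52, 255--264.

Soltane, L., Meraghni, D. and Necir, A. (2015). Estimating the mean of a heavy-tailed distribution under random censoring. arXiv:1507.03178.

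Soltane, L., Meraghni, D. and Necir, A. (2016). Statistical estimate of the proportional hazard premium of loss under random censoring. arXiv:1602.02605.

Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23, 422--439.

van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vandewalle, B. and Beirlant, J. (2006). On univariate extreme value statistics and the estimation of reinsurance premiums. \emph{Insurance Math. Econom.} 38, 441--459.

Wang, S. (1996). Premium calculation by transforming the layer premium density. \emph{ASTIN Bull.} 26, 71--92.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.

}

\end{document}
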